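# Bandwidth selection and minimax accuracy for simulated log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood of $N$ fixed observations is to be estimated from $n$ simulations of an unknown density on $\mathbb R^d$. The log-density is assumed to be Hölder smooth, of known order $\beta$, on a known length scale that may vary with location. It need not be bounded below. A bandwidth selector is proposed that compares counts of observations and simulations. For every data set, the resulting kernel log-likelihood is locally minimax up to a constant whenever the minimax error is below a fixed small level. A small error $\varepsilon$ requires at least of order $N^2\varepsilon^{-2}+N^{1+d/\beta}\varepsilon^{-2-d/\beta}$ simulations, and this many suffice for random data under two integrability conditions. Larger errors are treated when the region around each observation receives enough simulations. The minimax error is then, up to a power of $\log n$, the largest of a sequence of explicit quantities, one for each term in the Taylor series of the logarithm. Each of them dominates for some data sets.

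*Keywords:* Approximate likelihood inference; Kernel smoothing; Local minimax risk; Nonlinear functional; Simulation

## 1. Introduction

Many stochastic models can be simulated although their densities cannot be written down. Diggle and Gratton (1984) proposed to smooth the simulated output with a kernel and to add the logarithms of the resulting estimates over the observed data. This approximate likelihood inference (ALI) is also used in econometrics (Fermanian and Salanié, 2004), and the same sum has served to score generative models (Theis et al., 2016). A user must decide how much to smooth and how many simulations to run.

Hazelton and Cox (2016) developed a bandwidth selector for one term of the sum. They pointed out that ALI really calls for control of the whole sum, and left that problem open. The two problems differ in several ways. Biases accumulate over the observations, whereas simulation noise partly cancels. The amount of cancellation depends on how the observations cluster, and on how far into the tails they lie. Moreover, the concavity of the logarithm converts noise into further bias.

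Earlier theory covers neighbouring questions. Kristensen and Shin (2012) and Kristensen and Salanié (2017) study the effect of kernel approximation on the maximizer of the likelihood, including the reduction in variance that comes from summation. Their results concern particular procedures. Minimax rates are known for a single point (Stone, 1980) and for smooth integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Kandasamy et al. (2015) and Berrett and Samworth (2023) estimate population functionals such as the cross-entropy between two smooth densities. That target differs from the average log-likelihood by order $N^{-1/2}$, whereas a log-likelihood with bounded error needs the average to within order $N^{-1}$. We know of no earlier minimax result for the sum itself.

In this paper we determine the attainable accuracy for each data set and each density, under the smoothness assumptions of Section 2. Section 3 introduces the bandwidth selector. We show there that no method improves on it by more than a constant factor when small errors are attainable, and we find the number of simulations that this takes. Section 4 deals with larger errors, under a condition that keeps the data inside the simulated cloud. There the answer, correct to a logarithmic factor, involves every order of the expansion of the logarithm. It contains the pointwise rate and the Birgé–Massart rate as limiting cases, and it has infinitely many phase transitions.

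Several of our tools are borrowed. Undersmoothing for functionals is discussed by Goldstein and Messer (1992), and the selector is a stopping rule of Calderón–Zygmund type (Stein, 1970). Expansion about a pilot estimate follows the work on integral functionals cited above. We truncate products of estimates in the manner of Smolyak (1963) and Robins et al. (2008). The lower bounds use two-point comparisons (Donoho and Liu, 1991) and moment matching (Lepski et al., 1999; Cai and Low, 2011).

## 2. Kernel log-likelihood estimation

Let $y_1,\dots,y_N\in\mathbb R^d$ be fixed, with ties allowed. Let $X_1,\dots,X_n$ be independent simulations from a density $f$, with distribution $F$. The target is
$$\ell(f)=\sum_{j=1}^N\log f(y_j).$$
Probabilities refer to the simulations unless we say otherwise. In particular, the data need not come from $f$.

We describe smoothness through a tiling. For a half-open dyadic cube $Q$, let $s(Q)$ be its side. Its *halo* $Q^*$ is the closed concentric cube of side $3s(Q)/2$. Fix $\beta,L>0$ and put $r=\lceil\beta\rceil-1$. Given a function $v$ on $R^*$, rescale its argument so that $R$ has unit side. Then $[v]_R$ denotes the largest of the supremum norms of its partial derivatives of orders $1,\dots,r$ and the Hölder constants, with exponent $\beta-r$, of those of order $r$. We assume the following.

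**(A1)** A family of disjoint dyadic cubes, called *tiles*, is given and covers the data. If the halos of two tiles $R,R'$ meet, then $s(R)\le4s(R')$.

**(A2)** The density $f$ belongs to the class $\mathcal F(L)$ of densities that are positive on the halo of every tile $R$ and satisfy $[\log f]_R\le L$.

Thus a tile is a region over which $\log f$ changes by a bounded amount. Nothing is assumed about the level of $f$. For a smooth positive density on a bounded region, a regular grid will do. Normal densities satisfy (A2) with tiles of side proportional to $(1+|y|)^{-1}$, and Student densities with tiles of side proportional to $1+|y|$, for every $\beta$ and a suitable $L$.

Our benchmark is local. Put
$$\mathcal N(f)=\{\tilde f\in\mathcal F(2L): f/2\le\tilde f\le2f\}.$$
The *minimax error* $\mathcal E_n$ is the infimum of those $\varepsilon$ for which some estimator is within $\varepsilon$ of $\ell(\tilde f)$ with probability at least $3/4$ under every $\tilde f\in\mathcal N(f)$. Estimators in this infimum may use knowledge of $f$. Those that we construct do not.

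From now on a *cube* means a dyadic subcube of a tile, possibly the tile itself. A cube $Q\subset R$ has *level* $i$ if $s(Q)=2^{-i}s(R)$. We write $N_Q$ for the number of observations in $Q$, call $Q$ *occupied* if $N_Q>0$, and set
$$m_Q=2^{-id}\,nF(R),\qquad b_Q=2^{-i\beta}.$$

Let $K$ be a bounded kernel supported in $[-1/8,1/8]^d$, with integral one and vanishing moments of orders $1,\dots,r$. For $y\in R$, let $\hat f_i(y)$ be the usual kernel density estimate with bandwidth $2^{-i}s(R)$, computed from a batch containing a fixed fraction of the simulations. If $Q$ is the cube of level $i$ containing $y$, this estimate has relative bias $O(b_Q)$ and relative variance $O(1/m_Q)$.

The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve positive constants that depend only on $d,\beta,L,K$, and on the parameters $k,\gamma$ where these occur, unless stated otherwise.

## 3. Bandwidth selection by counting

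### 3.1. Method and theory

Let $k\ge1$ be an integer and $t>0$. Call a cube *crowded* if
$$N_Q\ge t\,(m_Qb_Q)^k. \tag{1}$$
All sufficiently small occupied cubes are crowded. Hence the maximal crowded cubes form a disjoint family $\mathcal P_k(t)$ that covers the data. Define
$$B_k(t)=\sum_{P\in\mathcal P_k(t)}N_Pb_P^k,\qquad \tau_k=\inf\{t>0:B_k(t)\le t\}. \tag{2}$$
The function $B_k$ is nonincreasing and $0<\tau_k\le N$. For a single point, or for small errors, only $k=1$ matters.

The selector works as follows. Use half of the simulations to estimate each $m_R$ by the rescaled count $\hat m_R$ in the tile $R$. Substituting these in (1) and (2) gives $\hat{\mathcal P}_k$ and $\hat\tau_k$. The bandwidth $h_j$ at $y_j$ is the side of the member of $\hat{\mathcal P}_1(2\hat\tau_1)$ that contains $y_j$. From the other half, compute
$$\hat\ell=\sum_{j=1}^N\log\Big\{\frac1{n'}\sum_{X}h_j^{-d}K\Big(\frac{y_j-X}{h_j}\Big)\Big\}, \tag{3}$$
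where $n'$ is the size of that half. Set $\hat\ell=0$ if an occupied tile has a zero count or a logarithm is undefined. The method uses the tiles and $\beta$, but not $L$.

For $N=1$ the rule gives a bandwidth of relative size $m_R^{-1/(2\beta+d)}$, the familiar pointwise order. For an isolated member of a large data set it gives $(\tau_1m_R)^{-1/(\beta+d)}$. The bandwidth therefore responds more strongly to low density than pointwise theory suggests, and it depends on the other observations through $\tau_1$.

**Theorem 1.** *Assume (A1) and (A2). If $0<\delta<1$ and $\tau_1\le c\,\delta^{1/2}$, then*
$$\mathbb P\big(|\hat\ell-\ell(f)|>C\delta^{-1/2}\tau_1\big)\le\delta .$$

This is proved in Appendix A. The next result applies to all estimators, whether or not they use kernels.

**Theorem 2.** *Assume (A1) and (A2).*

(a) *For all $n$ and all data sets, $\mathcal E_n\ge c\min(\tau_1,1)$.*

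(b) *For each $k\ge1$ there is a constant $m_0$ such that $\mathcal E_n\ge c\,\tau_k$ whenever $m_R\ge m_0$ for every occupied tile.*

See Appendix B for the proof. On $\mathcal N(f)$ the quantity $\tau_1$ varies by a factor of at most two. The two theorems therefore show that
$$\mathcal E_n\asymp\tau_1\quad\text{whenever either side is below a sufficiently small constant,}$$
and that (3) attains this error.

### 3.2. The number of simulations

Let $n(\varepsilon)$ be the least $n$ with $\mathcal E_n\le\varepsilon$. A *cover* is a family of disjoint occupied cubes containing all the data. Write $F_P=m_P/n$, which does not depend on $n$, and define
$$V(\varepsilon)=\inf\Big\{\sum_{P\in\mathcal P}\frac{N_P^2}{F_P}:\ \mathcal P\text{ is a cover with }\sum_{P\in\mathcal P}N_Pb_P\le\varepsilon\Big\}.$$

**Corollary 1.** *Assume (A1) and (A2). There is a constant $\varepsilon_0>0$ such that, for every data set and every $\varepsilon\le\varepsilon_0$,*
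$$n(\varepsilon)\asymp\frac{V(\varepsilon)}{\varepsilon^2}\gtrsim\frac{N^2}{\varepsilon^2}+\frac{N^{1+d/\beta}}{\varepsilon^{2+d/\beta}}. \tag{4}$$

**Corollary 2.** *Suppose in addition that the data are drawn independently from a density $g$ carried by the tiles, with distribution $G$, and that*
$$I_1=\sum_RG(R)F(R)^{-\beta/(\beta+d)}<\infty,\qquad I_2=\int g^2/f<\infty .$$
*Then, with probability at least $0.9$ over the data, $n(\varepsilon)$ has the order of the right side of (4). The constants depend also on $I_1$ and $I_2$.*

The integrability conditions hold when $f$ is a normal or Student density and $g$ is any translate of $f$. For fixed $\varepsilon$ and $\beta=2$, the cost is then of order $N^2$ in one or two dimensions and $N^{1+d/2}$ in higher dimensions. Adding up optimal pointwise error bounds would call for $N^{2+d/2}$ simulations. Appendix D contains the proofs of all the corollaries.

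## 4. Larger errors and higher-order corrections

### 4.1. Method and theory

When the data outnumber the simulations, the bandwidths in (3) can be so small that most kernel windows are empty. We then expand the logarithm about a pilot estimate, and estimate each term at its own resolution.

Fix $\gamma>0$ and put $J=\lceil(\gamma+1)(2+d/\beta)\rceil$. Divide the simulations into $J+2$ batches of equal size, discarding any remainder. One batch supplies the counts $\hat m_R$, one supplies the pilot, and the others are numbered $1,\dots,J$.

Let $i_R$ be the largest $i\ge0$ with $\hat m_R2^{-i(d+2\beta)}\ge1$. (If some occupied tile has $\hat m_R<1$, report zero.) For $y_j\in R$, the pilot $p_j$ is $\hat f_{i_R}(y_j)$ truncated to lie within a factor $C_0$ of $\hat m_R/\{ns(R)^d\}$. Here $C_0=C_0(d,\beta,L)$ is large enough for that range to contain the values on $R$ of any density in $\mathcal F(2L)$, provided $\hat m_R$ is correct to a factor of two.

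With $u_j=f(y_j)/p_j-1$ we have $\ell(f)=\sum_j\log p_j+\sum_j\log(1+u_j)$. We estimate $\sum_ju_j$ by
$$T_1=\sum_j(\check f_j/p_j-1),$$
where $\check f_j$ is the kernel estimate at $y_j$ from batch 1 with the bandwidth $h_j$ of Section 3.1.

For the higher powers, use batch $l$ to form the increments
$$D^{(l)}_{i_R}(y_j)=\frac{\hat f^{(l)}_{i_R}(y_j)-p_j}{p_j},\qquad D^{(l)}_i(y_j)=\frac{\hat f^{(l)}_i(y_j)-\hat f^{(l)}_{i-1}(y_j)}{p_j}\quad(i>i_R).$$
For $2\le k\le J$, let $\kappa_{jk}$ be the smaller of $I=\lceil\beta^{-1}\log_2n\rceil$ and the level of the member of $\hat{\mathcal P}_k(2\hat\tau_k)$ containing $y_j$. Define
$$T_k=\sum_j\ \sum_{\substack{i_1,\dots,i_k\ge i_R\\ i_1+\dots+i_k\le k\kappa_{jk}}}\ \prod_{l=1}^kD^{(l)}_{i_l}(y_j),\qquad \tilde\ell=\sum_j\log p_j+\sum_{k=1}^J\frac{(-1)^{k+1}}kT_k .$$

**Theorem 3.** *Assume (A1), (A2) and*

**(A3)** *$\sum m_R^{-\gamma}\le c_0$, where the sum is over occupied tiles and $c_0>0$ is a sufficiently small constant.*

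*Then*
$$c\max_{1\le k\le J}\tau_k\ \le\ \mathcal E_n\ \le\ C\Big\{\tau_1+(\log n)^J\max_{2\le k\le J}\tau_k\Big\},$$
*and $\tilde\ell$ attains the upper bound.*

The argument is given in Appendix C. Condition (A3) says that the expected number of simulations in the occupied tiles exceeds some power of the number of such tiles. It does not restrict $N$ or the arrangement of the data within tiles.

### 4.2. Rates of convergence

**Corollary 3.** *Assume (A1) and (A2), let all the data lie in one tile $R$, and let $nF(R)$ exceed a sufficiently large constant. Put $\rho=n^{-1/2}+(nN)^{-\beta/(2\beta+d)}$. For every such data set,*
$$\mathcal E_n/N\gtrsim\rho+n^{-4\beta/(4\beta+d)}.$$
*If the data are drawn independently from a bounded density $g$ on $R$, then with probability at least $0.9$*
$$\mathcal E_n/N\lesssim\rho+(\log n)^Jn^{-4\beta/(4\beta+d)},$$
*where $J$ corresponds to $\gamma=1$. The constants depend also on $F(R)$ and $s(R)^d\sup g$.*

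The case $N=1$ gives the pointwise rate. As $N\to\infty$ we obtain, up to the logarithm, the rate of Birgé and Massart (1995). In between, the product $nN$ acts as the sample size.

On one tile with well-spread data, only $\tau_1$ and $\tau_2$ matter. This is no longer so when the data spread over many tiles.

**Corollary 4.** *Assume (A1) and (A2), and fix $\alpha>0$. Suppose that there are $M\asymp m^\alpha$ occupied tiles, each with $F(R)\asymp1/M$, and that $n\asymp Mm$. Let each of their cubes of level $I$ contain exactly one observation. Then, as $m\to\infty$,*
$$\mathcal E_n/N=m^{-\min_{k\ge1}e_k(\alpha)+o(1)},\qquad e_k(\alpha)=\frac{k\beta(\alpha+k)}{2k\beta+(k-1)d}.$$
*Every $k\ge2$ is the unique minimizer for all $\alpha$ in some nonempty open interval.*

Thus no fixed number of the $\tau_k$ describes the problem, however smooth the density may be.

## 5. Discussion

Under (A1) and (A2), the ordinary kernel log-likelihood cannot be improved by more than a constant factor in the range of small errors, provided that its bandwidths are chosen for the sum. The counting rule makes that choice without estimating derivatives. Theorem 1 also controls a likelihood ratio statistic between two given parameter values, by adding the two error bounds.

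Our guarantees are conditional on the data and uniform over a neighbourhood of $f$. This suits ALI, where the likelihood is evaluated at many parameter values that did not generate the data. The lower bounds do not apply to a guarantee that is only required on average over data from $f$ itself. They also concern the value of the log-likelihood, and its maximizer may be cheaper to find.

Some questions remain. We have taken $\beta$ and the tiles as known. We do not know whether a logarithmic factor is needed in Theorem 3, which also excludes observations beyond the reach of the simulations. Finally, the constants have not been optimized, and we have not studied numerical performance.

## Appendix A. Proof of Theorem 1

By (A2), both $f$ on $R^*$ and the upper bound for $[f]_R$ are of order $F(R)/s(R)^d$. Tiles whose halos meet have comparable sides and probabilities, and each halo meets boundedly many others. Hence $nF(Q^*)\asymp m_Q$, and the halos of the cubes of any one level have bounded overlap.

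For $y$ in a cube $Q$ of level $i$, the kernels defining $\hat f_i(y)$ and $\hat f_{i-1}(y)$ vanish outside $Q^*$. Taylor's theorem and a second moment bound give, for any weights $w_j$,
$$\Big|\frac{\mathsf E\hat f_i(y)}{f(y)}-1\Big|\lesssim b_Q,\qquad \mathsf{Var}\sum_jw_j\frac{\hat f_i(y_j)}{f(y_j)}\lesssim\sum_{Q\text{ of level }i}\frac1{m_Q}\Big(\sum_{y_j\in Q}|w_j|\Big)^2. \tag{A.1}$$
The variance bound also holds with $\hat f_{i-1}$ in place of $\hat f_i$.

Condition (1) involves $t$ and $m_Q$ only through $tm_Q^k$. Multiplying the $m_R$ by factors in $[1/2,2]$ therefore changes $\tau_k$ by a factor of at most $2^k$. The two lemmas below hold, with the same proofs, for such modified values. In particular they apply to the $\hat m_R$ on the event
$$\mathcal A=\{m_R/2\le\hat m_R\le2m_R\text{ for every occupied tile}\}.$$

If disjoint cubes $P$ lie in $Q$, then $\sum m_P^k\le m_Q^k$. By the Cauchy–Schwarz inequality,
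$$\Big(\sum N_P\Big)^2\Big/m_Q^k\le\sum N_P^2/m_P^k. \tag{A.2}$$

Define the *cost* of a cover by
$$W_k(\mathcal P)=\sum_PN_Pb_P^k+\Big(\sum_PN_P^2/m_P^k\Big)^{1/2}.$$
A *packing* is a family of disjoint cubes with amplitudes $0\le a_Q\le b_Q$ such that $\sum(m_Qa_Q^2)^k\le1$. Its *value* is $\sum N_Qa_Q^k$.

**Lemma 1.**

(a) *The value of any packing is at most the cost of any cover.*

(b) *Some packing has value at least $\tau_k/2$.*

(c) *If $m_R>1$ for every occupied tile, then $\mathcal P_k(2\tau_k)$ contains no tile and has cost $\lesssim\tau_k$.*

**Proof.** (a) An observation in $Q\subset P$ contributes at most $b_P^k$ to the value. The other observations lie in cubes $P\subsetneq Q$. By (A.2) they contribute at most
$$\sum_Qa_Q^km_Q^{k/2}\Big(\sum_{P\subset Q}N_P^2/m_P^k\Big)^{1/2}\le\Big(\sum_PN_P^2/m_P^k\Big)^{1/2}.$$

(b) Take $t=\tau_k/2$, so that $B=B_k(t)>t$. Give $P\in\mathcal P_k(t)$ the amplitude defined by $a_P^k=(t/B)^{1/2}b_P^k$. By (1), $\sum(m_Pb_P^2)^k\le B/t$. This is therefore a packing, and its value is $(tB)^{1/2}>t$.

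(c) Take $t=2\tau_k$, so that $B_k(t)\le t$. A crowded tile would give $B_k(t)\ge tm_R^k>t$. Hence each $P\in\mathcal P_k(t)$ has a parent that is not crowded, and $N_P\lesssim t(m_Pb_P)^k$. It follows that $\sum N_P^2/m_P^k\lesssim tB_k(t)\le t^2$. □

Under the condition in (c), then, $\tau_k$ is of the order of both the largest value and the smallest cost. Packing the occupied tiles with $a_R^k$ proportional to $N_R/m_R^k$ gives
$$Nn^{-k/2}\le\Big(\sum_RN_R^2/m_R^k\Big)^{1/2}\lesssim\tau_k. \tag{A.3}$$
We also note that, for any $m_0>1$,
$$\tau_1<1/m_0\ \text{ implies }\ m_R>m_0\text{ for every occupied tile.} \tag{A.4}$$
Indeed, otherwise some tile is crowded at $t=1/m_0$, and $B_1(t)\ge1>t$.

For $P,P'\in\mathcal P_k(t)$, write $P'\preceq P$ if $s(P')\le s(P)$ and the two halos meet.

**Lemma 2.** *Suppose that $\mathcal P_k(t)$ contains no tile. Then $P'\preceq P$ implies $b_{P'}\lesssim b_P$, and*
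$$\sum_{P'\preceq P}N_{P'}\lesssim t(m_Pb_P)^k\le N_P.$$

**Proof.** The tile $R'$ containing $P'$ is comparable in side and probability to the tile containing $P$. This gives the first claim. The cube $P'$ has a strict ancestor $A\subset R'$ of side $\min\{2s(P),s(R')\}$, and $A$ is not crowded. Since $s(A)\asymp s(P)$, we have $N_A\lesssim t(m_Pb_P)^k$. These ancestors lie within distance $Cs(P)$ of $P$, so there are boundedly many of them. □

We now prove the theorem. By (A.4), all occupied tiles have $m_R>2$ when $c$ is small. Chebyshev's inequality and (A.3) give $\mathbb P(\mathcal A^c)\lesssim\sum m_R^{-1}\lesssim\tau_1^2$, which is at most $\delta/3$. Condition on a first half for which $\mathcal A$ holds. Put $t=2\hat\tau_1\asymp\tau_1$ and $\mathcal P=\hat{\mathcal P}_1(t)$, and let $z_j$ be the relative error of the kernel estimate at $y_j$.

Take weights $|w_j|\lesssim1$. By (A.1), $|\mathsf E\sum w_jz_j|\lesssim\sum N_Pb_P\le t$. Apart from a constant, $\sum w_jz_j$ is the average over the simulations of $\sum_PG_P(X)$, where
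$$G_P(x)=\sum_{y_j\in P}\frac{w_j}{f(y_j)s(P)^d}K\Big(\frac{y_j-x}{s(P)}\Big).$$
This function vanishes outside $P^*$, and satisfies $|G_P|\lesssim nN_P/m_P$ and $\int|G_P|f\lesssim N_P$. Lemma 2 therefore gives
$$\mathsf{Var}\sum_jw_jz_j\lesssim\sum_P\frac{N_P}{m_P}\sum_{P'\preceq P}N_{P'}\lesssim t\sum_PN_Pb_P\le t^2 .$$
Hence
$$\mathsf E\Big(\sum_jw_jz_j\Big)^2\lesssim\tau_1^2. \tag{A.5}$$
Also, because each $N_P\ge1$,
$$\mathsf E\sum_jz_j^2\lesssim\sum_PN_P(b_P^2+m_P^{-1})\lesssim W_1(\mathcal P)^2\lesssim\tau_1^2 .$$

With conditional probability at least $1-2\delta/3$, we thus have $|\sum z_j|\lesssim\delta^{-1/2}\tau_1$ and $\sum z_j^2\le C\tau_1^2/\delta\le1/4$. On this event $|z_j|\le1/2$ for all $j$, and
$$|\hat\ell-\ell(f)|=\Big|\sum\log(1+z_j)\Big|\le\Big|\sum z_j\Big|+\sum z_j^2\lesssim\delta^{-1/2}\tau_1 .\qquad\square$$

## Appendix B. Proof of Theorem 2

Put $\|v\|=\sup|v|+\sup_R[v]_R$. The squared Hellinger distance is $H^2(f_0,f_1)=\int(f_0^{1/2}-f_1^{1/2})^2$. It is subadditive over products, it is at most $\int(f_0-f_1)^2/f_0$, and $H$ bounds the total variation distance. Below, $\eta$ denotes a sufficiently small constant.

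By a *bump* on $P^*$ we mean a smooth function supported in $P^*$ whose derivatives up to order $r+1$ are bounded by a constant after $P$ is rescaled to unit side. If the $\phi_P$ are bumps on disjoint halos and $|a_P|\le b_P$, then (A1) gives $\|\sum a_P\phi_P\|\lesssim1$.

**Two-point bounds.** Let $f_0\in\mathcal F(3L/2)$ with $2/3\le f_0/f\le3/2$. We claim that
$$\mathcal E_n\gtrsim\Big|\sum_jv(y_j)-N\int vf_0\Big|\quad\text{whenever }\|v\|\lesssim1\text{ and }n\int v^2f\lesssim1. \tag{B.1}$$
Put $\bar v=v-\int vf_0$ and $f_1=f_0(1-\eta\bar v)$. Then $f_1\in\mathcal N(f)$ and $nH^2(f_0,f_1)\lesssim\eta^2$. No test can distinguish these densities with both error probabilities at most $1/4$. Therefore $2\mathcal E_n\ge\ell(f_0)-\ell(f_1)\ge\eta\sum\bar v(y_j)$. Applying this to $\pm v$ proves (B.1).

Next we construct $v_0$ with $\|v_0\|\lesssim1$, $\int v_0f=0$ and $\int v_0^2f\gtrsim1$. In each tile $R$ place a bump supported inside $R$, with integral zero against $f$ and squared integral against $f$ of order $F(R)$. Outside all the halos of tiles, let $v_0=\pm1$ on two sets of equal probability. This suffices because $F(R^*)\lesssim F(R)$.

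Apply (B.1) to $v=n^{-1/2}v_0$, once with $f_0=f$ and once with $f_0=f(1+\eta v_0)$. The two expressions inside the absolute value differ by $\eta Nn^{-1/2}\int v_0^2f$, so
$$\mathcal E_n\gtrsim Nn^{-1/2}. \tag{B.2}$$

**A packing with disjoint halos.** Assume that $m_R\ge m_0$ for all occupied tiles, and put $t=\tau_k/2$. By (A.3), $N_R\lesssim tm_R^{k/2}$, so no tile is crowded if $m_0$ is large.

Go through $\mathcal P_k(t)$ in order of decreasing side, keeping a cube if its halo misses the halos of those already kept. Call the resulting family $\mathcal S$. Every discarded $P'$ satisfies $P'\preceq P$ for some $P\in\mathcal S$. By Lemma 2,
$$B'=\sum_{P\in\mathcal S}N_Pb_P^k\gtrsim B_k(t)>t .$$
Define $a_P^k=\min\{1,(t/B')^{1/2}\}\,b_P^k$. As in Lemma 1(b),
$$\sum_{\mathcal S}(m_Pa_P^2)^k\le1,\qquad\sum_{\mathcal S}N_Pa_P^k\gtrsim\tau_k. \tag{B.3}$$

**The case $k=1$.** Let $\chi_P\ge0$ be a bump on $P^*$ that equals one on $P$, and put $v=\sum_{\mathcal S}a_P\chi_P$. Then $n\int v^2f\lesssim1$, so $N\int vf\lesssim Nn^{-1/2}$. Also $\sum v(y_j)\gtrsim\tau_1$. Now (B.1) and (B.2) prove part (b) for $k=1$.

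For part (a), note that $\mathcal E_n$ is nonincreasing in $n$. The quantity $\tau_1$ tends to zero as $n\to\infty$, and falls by a factor of at most two when $n$ increases by one. If $\tau_1<1/m_0$, use (A.4) and part (b). Otherwise apply the same argument at the first larger sample size for which $\tau_1<1/m_0$. There $\tau_1\ge1/(2m_0)$, which proves (a).

**The case $k\ge2$.** We first choose perturbations that preserve mass. Fix a large integer $p$. Each $P\in\mathcal S$ has a subcube $q$ of side $2^{-p}s(P)$ with $N_q\ge2^{-pd}N_P$. Let $\chi_q$ equal one on $q$ and vanish outside $q^*$, and let $\zeta_P$ be a bump of fixed shape supported inside $P$. Both are smooth and take values in $[0,1]$.

Put $\phi_P=\chi_q-c_P\zeta_P$, with $c_P$ chosen so that $\int\phi_Pf=0$. Then $0<c_P\le C2^{-pd}$, where $C$ does not depend on $p$. For large $p$,
$$|\phi_P|\le1,\qquad\phi_P\ge\tfrac12\text{ on }q,\qquad\phi_P\ge-C2^{-pd}\text{ on }P,\qquad\phi_P\ge0\text{ outside }P. \tag{B.4}$$

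**Lemma 3.** *Let $k'\ge2$, and let $0\le a'_P\le b_P$ satisfy $\sum_{\mathcal S}(m_Pa_P'^2)^{k'}\le1$. Let $\nu_0,\nu_1$ be distributions on $[-1,1]$ with the same moments up to order $k'-1$, and with $\nu_0(\{0\})\ge1/2$. Put*
$$f_\xi=f\Big(1+\eta\sum_{\mathcal S}\xi_Pa'_P\phi_P\Big).$$
*Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of $\ell(f_\xi)$ when the $\xi_P$ are drawn independently from $\nu_i$. For all sufficiently small $\eta$,*
$$|\mu_1-\mu_0|\le2\mathcal E_n+4(\sigma_0+\sigma_1).$$

**Proof.** Every $f_\xi$ lies in $\mathcal N(f)$ and gives each halo $P^*$ the same probability as $f$. Condition on which simulations fall in which of these halos, and let $n_P$ be the number in $P^*$. The two mixture distributions then factorize over $P$.

Relative to sampling from $f$ restricted to $P^*$, the factors have densities
$$\Lambda_i=\int\prod_{X\in P^*}\{1+\eta\xi a'_P\phi_P(X)\}\,d\nu_i(\xi),$$
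and $\Lambda_0\ge1/2$. Products of $\phi_P$ over distinct sets of simulations are orthogonal, and the terms of order below $k'$ cancel in $\Lambda_1-\Lambda_0$. The squared Hellinger distance between the factors is therefore at most
$$2\,\mathsf E(\Lambda_1-\Lambda_0)^2\le8\sum_{l\ge k'}\binom{n_P}l(\eta a'_P)^{2l}.$$
Now $\mathsf E\binom{n_P}l\le(Cm_P)^l/l!$ and $m_Pa_P'^2\le1$. Summing over $P$ and averaging over the allocation shows that the two mixtures have squared Hellinger distance $O(\eta^{2k'})$.

Suppose that an estimator achieves error $\varepsilon$ with probability $3/4$ throughout $\mathcal N(f)$. By Chebyshev's inequality, under mixture $i$ it lies within $\varepsilon+4\sigma_i$ of $\mu_i$ with probability at least $11/16$. If these two intervals were disjoint, the total variation distance would be at least $3/8$. This is impossible for small $\eta$. □

To use the lemma we must control the $\sigma_i$. With the amplitudes of (B.3), put
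$$\lambda_P=a_P\sum_j\phi_P(y_j),\qquad A_P=a_P^2\sum_j\phi_P(y_j)^2 .$$
Write $|\lambda|$ and $|A|$ for the Euclidean norms of these vectors. Since $m_Pa_P^2\le1$, we may take $v=\sum(\lambda_P/|\lambda|)a_P\phi_P$ and $f_0=f$ in (B.1). This gives $|\lambda|\lesssim\mathcal E_n$, which is trivial if $\lambda=0$.

Next apply Lemma 3 with $k'=2$ and $a'_P=a_P(A_P/|A|)^{1/2}$, taking $\nu_0$ to be the point mass at zero and $\nu_1$ uniform on $\{-1,1\}$. We use
$$\tfrac12\log(1-x^2)\le-\tfrac12x^2,\qquad\tfrac12\log\frac{1+x}{1-x}=x+O(|x|^3).$$
These give $\mu_0-\mu_1\ge\eta^2|A|/2$, $\sigma_0=0$ and $\sigma_1\le\eta|\lambda|+C\eta^3|A|$. For small $\eta$ the cubic term can be absorbed, so $|A|\lesssim\mathcal E_n$.

Finally take $k'=k$ and $a'_P=a_P$. Let $\nu_0$ and $\nu_1$ each put mass $1/2$ at zero. Add mass $2^{-k}\binom ki$ at $i/k$, for $0\le i\le k$, to $\nu_0$ when $i$ is even and to $\nu_1$ when $i$ is odd. The difference of these distributions is a $k$th finite difference, so their moments first differ at order $k$. Hence
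$$\int\log(1+\xi x)\,d(\nu_1-\nu_0)(\xi)=c_kx^k\{1+O(|x|)\},\qquad c_k\ne0 .$$
By (B.4), for small $\eta$,
$$\frac{\mu_1-\mu_0}{c_k}\ge\sum_{\mathcal S}(\eta a_P)^kN_P\Big\{2^{-k-1}2^{-pd}-\tfrac32(C2^{-pd})^k\Big\}.$$
Because $k\ge2$, the expression in braces is positive for a large fixed $p$. So $|\mu_1-\mu_0|\gtrsim\tau_k$ by (B.3).

The cube $P$ contributes at most $|\lambda_P|+A_P$ in absolute value to $\ell(f_\xi)-\ell(f)$, and the contributions are independent. Thus $\sigma_i\le|\lambda|+|A|\lesssim\mathcal E_n$. Lemma 3 now gives $\tau_k\lesssim\mathcal E_n$. □

## Appendix C. Proof of Theorem 3

For small $c_0$, (A3) implies $m_R\ge m_0$ for every occupied tile, so the lower bound follows from Theorem 2(b). On $\mathcal N(f)$ the $\tau_k$ and the sum in (A3) change only by constant factors, and $L$ at most doubles. It therefore suffices to analyse $\tilde\ell$ under $f$.

A binomial tail bound gives $\mathbb P(\mathcal A^c)\le2\sum e^{-cm_R}\lesssim c_0$, which we make less than $1/8$. Condition on counts for which $\mathcal A$ holds. By Markov's inequality, it is enough to bound the expected absolute error.

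**The pilot and the remainder.** Fix an occupied tile $R$. Write $m_i=2^{-id}m_R$ and $a_R=2^{-i_R\beta}$. The definition of $i_R$ gives
$$a_R\asymp m_{i_R}^{-1/2}\asymp m_R^{-\beta/(2\beta+d)},\qquad 2^{-2i\beta}\lesssim1/m_i\quad(i\ge i_R). \tag{C.1}$$

Truncation keeps $f(y_j)/p_j$ between positive constants, and it does not increase the error of the pilot. By (A.1) and Rosenthal's inequality, every moment of $U_j=1+|u_j|/a_R$ is bounded by a constant depending on its order. The remainder after $J$ terms of $\log(1+u_j)$ is $O(|u_j|^{J+1})$. By (A.3), (A3) and the choice of $J$, these remainders have total expectation at most a constant times
$$\sum_RN_Rm_R^{-(J+1)\beta/(2\beta+d)}\le\sum_RN_Rm_R^{-1/2}m_R^{-\gamma}\lesssim\tau_1 .$$

Applying (A.5) conditionally on the pilot, with $w_j=f(y_j)/p_j$, gives $\mathsf E|T_1-\sum u_j|\lesssim\tau_1$. It remains to show that, for $2\le k\le J$,
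$$\mathsf E\Big|T_k-\sum_ju_j^k\Big|\lesssim(\log n)^k\tau_k. \tag{C.2}$$

Let $\mathcal P$ be the cover obtained from $\hat{\mathcal P}_k(2\hat\tau_k)$ by replacing each cube of level above $I$ by its ancestor of level $I$. The member of $\mathcal P$ containing $y_j$ has level $\kappa_{jk}$. By Lemma 1(c), (A.2) and (A.3),
$$W_k(\mathcal P)\lesssim\tau_k+Nn^{-k}\lesssim\tau_k .$$

**Bias.** Let $\theta_i(y_j)$ be the mean of $D_i^{(l)}(y_j)$ given the pilot. By (A.1) and (C.1),
$$\sum_{i\ge i_R}\theta_i(y_j)=u_j,\qquad|\theta_i(y_j)|\lesssim U_j2^{-i\beta},\qquad\mathsf E\{D_i^{(l)}(y_j)^2\mid\text{pilot}\}\lesssim U_j^2/m_i. \tag{C.3}$$
The batches are independent. The conditional bias at $y_j$ therefore consists of the omitted products of the $\theta_i$, and is at most a constant times
$$U_j^k\sum_{s>k\kappa_{jk}}(s+1)^{k-1}2^{-s\beta}\lesssim U_j^k(\log n)^{k-1}2^{-k\beta\kappa_{jk}}.$$
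Summing over $j$ and taking expectations gives $O\{(\log n)^{k-1}W_k(\mathcal P)\}$.

**Fluctuation.** There are $O\{(\log n)^k\}$ index vectors $(i_1,\dots,i_k)$ in $T_k$. Fix one, and relabel the batches so that $i_1$ is the largest index. Call $j$ *active* if this vector occurs in the term for $y_j$. The centred contribution of the vector to $T_k$ is $Z_1+\dots+Z_k$, where
$$Z_l=\sum_{j\text{ active}}\Big\{\prod_{q<l}\theta_{i_q}(y_j)\Big\}\Big\{D^{(l)}_{i_l}(y_j)-\theta_{i_l}(y_j)\Big\}\prod_{q>l}D^{(q)}_{i_q}(y_j).$$

Let $S_R(i)$ be the sum, over the cubes of level $i$ in $R$, of the squared number of active observations. Apply (A.1) to batch $l$ given all the other batches. Then use (C.3), the moments of $U_j$ and Minkowski's inequality. This yields
$$\mathsf EZ_l^2\lesssim\sum_RS_R(i_l)\prod_{q<l}2^{-2i_q\beta}\prod_{q\ge l}m_{i_q}^{-1},$$
where only tiles with active observations contribute.

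For $l>1$, the Cauchy–Schwarz inequality gives $S_R(i_l)\le2^{(i_1-i_l)d}S_R(i_1)$, and (C.1) gives
$$2^{(i_1-i_l)d}\,2^{-2i_1\beta}\le2^{(i_1-i_l)d}\,2^{-2i_l\beta}\lesssim2^{(i_1-i_l)d}/m_{i_l}=1/m_{i_1}.$$
We use (C.1) also for the factors with $1<q<l$. Put $\bar\imath=\lceil(i_1+\dots+i_k)/k\rceil$, so that $\bar\imath\le i_1$. For every $l$ we obtain
$$\mathsf EZ_l^2\lesssim\sum_RS_R(i_1)\prod_{q=1}^km_{i_q}^{-1}\le\sum_RS_R(\bar\imath)\,m_{\bar\imath}^{-k}.$$

Every active $j$ has $\kappa_{jk}\ge\bar\imath$. So the active observations in a cube of level $\bar\imath$ are covered by members of $\mathcal P$ lying inside that cube. By (A.2), the last sum is at most $\sum_PN_P^2/m_P^k\lesssim\tau_k^2$. Summing over $l$ and the index vectors proves (C.2). □

## Appendix D. Proofs of the corollaries

**Corollary 1.** Splitting every cube of a cover once multiplies $\sum N_Pb_P$ by $2^{-\beta}$ and multiplies $\sum N_P^2/F_P$ by at most $2^d$. So $V$ changes by a bounded factor when $\varepsilon$ does.

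If $n>V(\varepsilon)/\varepsilon^2$, some cover has $W_1\le2\varepsilon$. Then $\tau_1\le4\varepsilon$ by Lemma 1, and $\mathcal E_n\lesssim\varepsilon$ by Theorem 1. Conversely, if $\mathcal E_n\le\varepsilon\le\varepsilon_0$, then $\tau_1\lesssim\varepsilon$ by Theorem 2(a). Lemma 1(c) and (A.4) then provide a cover with $W_1\le C\varepsilon$, so $V(C\varepsilon)\le C^2n\varepsilon^2$. Together these prove $n(\varepsilon)\asymp V(\varepsilon)/\varepsilon^2$.

Since $\sum F_P\le1$, we have $V(\varepsilon)\ge N^2$. In any cover admissible for $V(\varepsilon)$, at least half of the observations lie in cubes with $b_P\le2\varepsilon/N$. Such cubes have $F_P\le(2\varepsilon/N)^{d/\beta}$, so $V(\varepsilon)\gtrsim N(N/\varepsilon)^{d/\beta}$. □

**Corollary 2.** Define $t$ by $Nt^\beta I_1=\varepsilon/30$, and put $t_R=tF(R)^{-1/(\beta+d)}$. The probability that some tile with $t_R>1$ is occupied is at most $N\sum G(R)t_R^\beta=\varepsilon/30$.

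In each other tile, use the occupied cubes of the level $i$ for which $t_R/2<2^{-i}\le t_R$. For these cubes $\mathsf E\sum N_Pb_P\le\varepsilon/30$. Since $\mathsf EN_P^2\le NG(P)+N^2G(P)^2$, we also have
$$\mathsf E\sum N_P^2/F_P\lesssim Nt^{-d}I_1+N^2I_2 .$$
By Markov's inequality, $V(\varepsilon)\lesssim N(N/\varepsilon)^{d/\beta}+N^2$ with probability at least $0.9$. □

**Corollary 3.** For the lower bound we use Theorem 2(b), Lemma 1 and (A.3), the last of which gives $\tau_1\gtrsim Nn^{-1/2}$.

- Take the first level at which $Nm_Qb_Q^2\le1$. Its occupied cubes, with $a_Q=b_Q$, form a packing for $k=1$. Hence $\tau_1\gtrsim N(nN)^{-\beta/(2\beta+d)}$.
- Take the first level $i$ at which $2^{id}(m_Qb_Q^2)^2\le1$. Its cubes form a packing for $k=2$. Hence $\tau_2\gtrsim Nn^{-4\beta/(4\beta+d)}$.

For the upper bound, the cover by occupied cubes of relative side $h$ satisfies
$$\mathsf EW_k\lesssim Nh^{k\beta}+(nh^d)^{-k/2}(N^{1/2}+Nh^{d/2}).$$
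Choose $h$ within a factor of two of the larger of $(Nn^k)^{-1/\{k(2\beta+d)\}}$ and $n^{-k/\{2k\beta+(k-1)d\}}$. With probability at least $0.9$, for all $k\le J$,
$$\tau_k/N\lesssim(Nn^k)^{-\beta/(2\beta+d)}+n^{-e_k(0)}.$$
Here $e_1(0)=1/2$ and $e_2(0)=4\beta/(4\beta+d)$. The sequence $e_k(0)$ is strictly increasing for $k\ge2$, because $1/e_k(0)=2/k+d(k-1)/(\beta k^2)$. For $k\ge2$ the first term, even when multiplied by $(\log n)^J$, is $O(\rho)$. Theorem 3 completes the proof. □

**Corollary 4.** Condition (A3) holds for large $m$ with $\gamma=\alpha+1$. For each fixed $k$, take the first level $i$ at which $\sum_Q(m_Qb_Q^2)^k\le1$, the sum being over all cubes of that level in the occupied tiles. Then
$$2^{-i\{2k\beta+(k-1)d\}}\asymp(Mm^k)^{-1},$$
and $i\le I$ for large $m$. These cubes contain equal numbers of observations. They form a packing with value $N2^{-ik\beta}$ and a cover with cost of the same order. Hence $\tau_k\asymp Nm^{-e_k(\alpha)}$, and Theorems 2(b) and 3 give the exponent.

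Finally, $e_k(\alpha)=s_k\alpha+\Phi(s_k)$, where
$$s_k=\frac{\beta}{2\beta+d-d/k},\qquad\Phi(s)=\frac{ds^2}{(2\beta+d)s-\beta}.$$
The slopes $s_k$ decrease strictly, and $\Phi$ is strictly convex on $s>\beta/(2\beta+d)$. So the points $\alpha_k$ at which $e_k=e_{k+1}$ increase strictly with $k$, and $e_k$ is the unique minimum on $(\alpha_{k-1},\alpha_k)$. For $k\ge2$ we have $e_{k+1}(0)>e_k(0)$, so that $\alpha_k>0$. □
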